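# Hamilton's Equations for Almost Every Rough Perturbation of a Bounded Non-Convex Differential Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

In optimal control with non-convex velocity sets, minimizers may fail to exist, and Vinter has shown that $W^{1,1}$ local minimizers may violate Clarke's Hamiltonian inclusion. We prove that these failures, and the need for an inclusion in place of an equation, disappear under almost every rough perturbation of the dynamics. Let $F$ be bounded, measurable and compact valued, and replace it by $A(t)F(t,x+b(t))$. Suppose that $F$ is Lipschitz in $x$ and $\alpha<1$. Then, for almost every $\alpha$-Hölder pair $(A,b)$ in the sense of prevalence, three things hold for all locally Lipschitz endpoint costs and closed endpoint constraints at once. Relaxation adds no attainable endpoints. The $W^{1,1}$ and $L^\infty$ local minimizers coincide. Each of them satisfies the transversality condition with a costate that either vanishes identically or solves Hamilton's equations in the classical sense. This result is false for Lipschitz perturbations. For almost every continuous pair $(A,b)$, no continuity of $F$ is needed. The same conclusions then hold with Hamilton's equations read as Young integral equations, and these generate a $C^\infty$ flow whose short arcs are optimal.

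**Keywords:** Optimal Control, Differential Inclusions, Hamiltonian Inclusion, Relaxation, Prevalence, Regularization by Noise.

## 1 Introduction

We study the problem

$$(P)\quad\begin{cases}\text{Minimize } g(x(0),x(1))\\ \text{over absolutely continuous } x:[0,1]\to\mathbb R^n \text{ satisfying}\\ \dot x(t)\in F(t,x(t))\ \text{ a.e.},\\ (x(0),x(1))\in C.\end{cases}$$

Throughout, $g$ is locally Lipschitz, $C$ is closed, and the values of $F$ are non-empty and compact.

Solutions of the inclusion are *$F$-trajectories*. They are *feasible* if they meet the endpoint constraint. Replacing $F$ by $\operatorname{co}F$ gives the *relaxed trajectories* and the *relaxed problem*. A feasible trajectory is an *$L^\infty$ local minimizer*, or a *$W^{1,1}$ local minimizer*, if it has least cost among the feasible trajectories in some ball about it in the corresponding norm. Here $\|x\|_{W^{1,1}}=|x(0)|+\|\dot x\|_{L^1}$.

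The Hamiltonian is $H(t,x,p)=\max_{v\in F(t,x)}p\cdot v$. Classical theory suggests that a minimizer and its costate should satisfy

$$\dot x=\nabla_pH(t,x,p),\qquad \dot p=-\nabla_xH(t,x,p).\tag{1}$$

But $H$ is seldom differentiable everywhere, and optimal arcs often run inside its singular set. Clarke's substitute for (1) is valid under the following hypotheses, in which $c$ and $k$ are constants.

**(H1):** $F$ is $\mathcal L\times\mathcal B$ measurable.

**(H2):** $F(t,x)\subset c\mathbb B$ for all $(t,x)$.

**(H3):** $F(t,x)\subset F(t,x')+k|x-x'|\mathbb B$ for all $t,x,x'$.

**Theorem 1.1** *(Hamiltonian Inclusion [4], [14]).* *Assume (H1)–(H3), and let $\bar x$ be an $L^\infty$ local minimizer for $(P)$. There exist $\lambda\ge0$ and $p\in W^{1,1}$, not both zero, such that*

$$(p(0),-p(1))\in\lambda\,\partial g(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1)),\tag{2}$$

$$(-\dot p(t),\dot{\bar x}(t))\in\operatorname{co}\partial_{x,p}H(t,\bar x(t),p(t))\quad\text{a.e.}$$

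We shall use only the older case in which $F$ is convex valued. Clarke [4] removed the convexity hypothesis by means of Stegall's variational principle. Vinter [15] then showed that, without convexity, the theorem is false for $W^{1,1}$ local minimizers, although these satisfy the Euler Lagrange inclusion [12], [14]. Non-convexity also destroys the existence theory, except for special structures such as linear systems [13] and concave multifunctions [1]. If continuity in $x$ is dropped as well, there may be no trajectories at all.

These facts raise three questions.

- Are non-existence, and the difference between the two kinds of local minimizer, typical or exceptional?
- Is an inclusion typically needed, or do minimizers satisfy (1) itself?
- Does a Hamiltonian theory require any continuity of $F$?

We answer them for the family of perturbations

$$F_w(t,x)=A(t)F(t,x+b(t)),\qquad w(\cdot)=(A(\cdot),b(\cdot)),$$

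whose Hamiltonians are $H_w(t,x,p)=H(t,x+b(t),A(t)^Tp)$. The original problem corresponds to $w\equiv(I,0)$. The family is suggested by the use of Stegall's principle in [15, Section 4], where a linear perturbation of the cost shifts the costate argument of $H$. That perturbation is chosen for one cost and one constraint set. We move both arguments of $H$, and we move the costate multiplicatively so that abnormal extremals are affected too.

Under (H1)–(H3), almost every Hölder perturbation of any fixed exponent below $1$ makes relaxation exact, identifies the two kinds of local minimizer, and restores (1) for non-zero costates. One perturbation does this for all $g$ and $C$. Under (H1) and (H2) alone, almost every continuous perturbation has the same effects, with (1) in integrated form, and the extremals then form a smooth flow. Section 2 gives the precise statements, and Section 3 shows that the exponent $1$ is a true threshold.

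The probabilistic ideas come from regularization by noise for ordinary differential equations. Davie [5] proved path-by-path uniqueness for bounded measurable vector fields shifted by Brownian motion. Our Lemmas 5.2 and 5.3 are variants of his Lemmas 3.3 and 3.4. Averaged fields and nonlinear Young equations are due to Catellier and Gubinelli [3]. Smooth flows under very rough shifts were obtained by Galeati and Gubinelli [8], who introduced the prevalence formulation, and by Harang and Perkowski [10].

In control theory, the closest work known to us is that of Bressan and Staicu [2]. They use a Brownian covector to select solutions of a Lipschitz inclusion with extreme velocities. Generic existence theorems under perturbation of the cost are surveyed in [17], and generic bang-bang minimizers of affine problems are studied in [6]. A different regularizing effect of noise, on Hamilton–Jacobi equations, appears in [9]. These works do not give necessary conditions for general non-convex inclusions with endpoint constraints.

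**Notation:** $\mathbb B$ is the closed unit ball. The symbols $\partial$ and $N_C$ denote the limiting subdifferential and normal cone [14], and $d_{\mathcal H}$ is the Hausdorff distance. We put

$$W=\mathbb R^{n\times n}\times\mathbb R^n,\qquad Z=\mathbb R^n\times(\mathbb R^n\setminus\{0\}),\qquad J\nabla=(\nabla_p,-\nabla_x).$$

For $0<\alpha<1$, $C^\alpha$ is the Banach space of $\alpha$-Hölder maps $[0,1]\to W$, and $C^0$ is the space of continuous ones. For $u=(A,b)\in W$ and $z=(x,p)$, set $\pi(u,z)=(x+b,A^Tp)$.

For a positive integer $R$, $\mathcal Z_R$ is the set of $R$-Lipschitz arcs $(x,p)$ on $[0,1]$ with $|x|\le R$ and $1/R\le|p|\le R$. It carries the uniform metric. Arcs on subintervals are extended by constants when necessary. The letter $M$ denotes constants that may change from line to line.

## 2 Hamilton's Equations for Almost Every Perturbation

Write $(P_w)$ for $(P)$ with $F_w$ in place of $F$.

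**Definition** [11]. A property holds for *almost every* element of a Banach space if its exceptional set lies in a Borel set all of whose translates are null for one tight Borel probability measure.

Such a property holds on a dense set, and countably many such properties hold simultaneously for almost every element. In finite dimensions the definition gives the usual Lebesgue notion.

**Definition.** A *classical extremal* is a Lipschitz arc $z=(x,p)$ with values in $Z$ such that, for a.e. $t$, the function $H_w(t,\cdot)$ is Fréchet differentiable at $z(t)$ and $\dot z(t)=J\nabla H_w(t,z(t))$.

**Theorem 2.1** *(Lipschitz Velocity Sets).* *Assume (H1)–(H3), and let $0\le\alpha<1$. For almost every $w\in C^\alpha$, the following assertions hold for all $g$ and $C$.*

*(a): Every relaxed trajectory of $F_w$ is a uniform limit of $F_w$-trajectories with the same two endpoints. In particular, $(P_w)$ has a minimizer if it has a feasible relaxed trajectory and one of the two projections of $C$ on $\mathbb R^n$ is bounded.*

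*(b): For a feasible $F_w$-trajectory, the following are equivalent: it is a $W^{1,1}$ local minimizer; it is an $L^\infty$ local minimizer; it is an $L^\infty$ local minimizer for the relaxed problem.*

*(c): For every $W^{1,1}$ local minimizer $\bar x$ there are $\lambda\ge0$ and a continuous arc $p$, not both zero, satisfying (2), such that either $p\equiv0$ or $(\bar x,p)$ is a classical extremal.*

*These assertions also hold with probability one when $w$ is a fixed continuous path plus a positive multiple of a standard Brownian motion in $W$.*

If $F$ is merely measurable, $\nabla_xH_w$ has no pointwise meaning. We therefore integrate in time before differentiating in the state. Put

$$S_w(t,z)=\int_0^tH_w(r,z)\,dr.$$

For a function $Y(t,z)$ and an arc $z(\cdot)$, the *Young integral* $\int_s^tY(dr,z(r))$ is the limit of the sums $\sum_l[Y(t_{l+1},z(t_l))-Y(t_l,z(t_l))]$ as the mesh of the partition tends to zero.

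**Definition.** A *Young extremal* is a $3/4$-Hölder arc $z$ with values in $Z$ such that

$$z(t)-z(s)=\int_s^tJ\nabla S_w(dr,z(r))\quad\text{for all } s<t \text{ in its domain}.\tag{3}$$

For smooth Hamiltonians, (3) is the integral form of (1).

**Theorem 2.2** *(Measurable Velocity Sets).* *Assume only (H1) and (H2). For almost every $w\in C^0$, the following assertions hold.*

*(i): $S_w(t,\cdot)$ is $C^\infty$ on $Z$ for every $t$. Exactly one Young extremal on $[0,1]$ passes through each point of $[0,1]\times Z$, and the maps $\Psi_{s,t}:z(s)\mapsto z(t)$ are $C^\infty$ diffeomorphisms of $Z$. Along every Young extremal, for a.e. $t$, the gradient $\nabla_pH_w$ exists and*
$$\dot x(t)=\nabla_pH_w(t,x(t),p(t))\in F_w(t,x(t)).$$

*(ii): Assertions (a)–(c) of Theorem 2.1 hold for all $g$ and $C$, with Young extremals in place of classical extremals.*

*(iii): For each $R$ there is $\delta>0$ with the following property. If $(x,p)$ is a Young extremal on $[s,t]$, with $t-s\le\delta$ and $|x(s)|\le R$, then $x$ is the unique maximizer of $p(t)\cdot y(t)$ among relaxed trajectories $y$ on $[s,t]$ with $y(s)=x(s)$.*

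*(iv): Let $g=\varphi(x(1))$, where $\varphi$ is $C^\infty$ and has no critical points, and let $C=\{x_0\}\times\mathbb R^n$. For $x_0$ in an open set of full Lebesgue measure, $(P_w)$ has exactly one minimizer, and the minimum cost is a $C^\infty$ function of $x_0$ on that set.*

## 3 An Example

Take $n=2$ and

$$F(x)=\{-1,1\}\times\{\min(|x_1|,2)\}.$$

Both $F$ and $\operatorname{co}F$ satisfy (H1)–(H3). The next proposition shows that Theorem 2.1 fails on a whole ball in the space of Lipschitz perturbations.

**Proposition 3.1** *Let $w$ be Lipschitz, and suppose that the entries of $A-I$, $b$, $\dot A$ and $\dot b$ are bounded in absolute value by $1/10$. There are a linear cost $g$ and a set $C=\{x_0\}\times\mathbb R^2$ such that $(P_w)$ has no minimizer. With $\operatorname{co}F$ in place of $F$, the same problem has a minimizer for which assertion (c) fails.*

**Proof.** Put $\bar u=-\dot b_1/A_{11}$ and $\kappa=-A_{21}/A_{11}$. Then $|\bar u|\le1/9$, $|\dot\kappa|\le1/8$ and $A_{22}+\kappa A_{12}\ge8/9$. Define

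$$\bar x(0)=x_0=(-b_1(0),0),\qquad \dot{\bar x}=A(\bar u,0)^T,\qquad g=x_2(1)+\kappa(1)x_1(1).$$

Since $\bar x_1+b_1\equiv0$, the arc $\bar x$ is a relaxed trajectory.

Let $x=\bar x+y$ be any relaxed trajectory from $x_0$. The bounds on $A$ give $|y_1|<2$. Hence $\dot y=A(u-\bar u,|y_1|)^T$ for some $u$ with $|u|\le1$, and

$$\frac d{dt}(y_2+\kappa y_1)=(A_{22}+\kappa A_{12})|y_1|+\dot\kappa y_1\ge\tfrac12|y_1|.$$

So $x$ costs more than $\bar x$ unless $y_1\equiv0$. In that case $u=\bar u$ and $x=\bar x$. Thus $\bar x$ is the only relaxed minimizer.

It is not an $F_w$-trajectory, because $A$ is invertible and $|\bar u|<1$. By the Relaxation Theorem [14, Section 2.7], $(P_w)$ has the same infimum as the relaxed problem. This infimum is therefore not attained.

For $\operatorname{co}F$, the minimizer is $\bar x$. Its velocity is not an extreme point of the velocity set, so it cannot equal $\nabla_pH_w$. The alternative $p\equiv0$, $\lambda>0$ violates (2). ∎

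## 4 Discussion

(i): The multipliers in Theorem 2.1(c) satisfy the Hamiltonian and Euler Lagrange inclusions together, *with no convex hull*:

$$(-\dot p,\dot{\bar x})\in\partial_{x,p}H_w(t,\bar x,p),\qquad(\dot p,p)\in N_{\operatorname{Gr}F_w(t,\cdot)}(\bar x,\dot{\bar x})\quad\text{a.e.}$$

For a classical extremal, the first relation holds because a Fréchet gradient is a limiting subgradient. The second follows from

$$p\cdot v\le H_w(t,x,p)=p\cdot\dot{\bar x}-\dot p\cdot(x-\bar x)+o(|x-\bar x|)\quad\text{for } v\in F_w(t,x).$$

When $p\equiv0$, the second relation is trivial, and the first follows from $H_w(t,x,q)\ge q\cdot\dot{\bar x}-M|x-\bar x||q|$. So almost every $F_w$ admits no counter-example of the kind in [15], whatever the endpoint data.

(ii): The exceptional set depends on $F$, but not on $g$, $C$ or the minimizer. No normality hypothesis is made.

(iii): Both parts of the perturbation are needed in Theorem 2.1. Suppose $A\equiv I$, $F\equiv[-1,1]^2$, $g=x_2(1)$ and $C=\{0\}\times\mathbb R^2$. The minimizer with velocity $(0,-1)$ violates (c) for every $b$. Suppose instead that $b\equiv0$, $n=1$, $F(x)=\{\min(|x|,1)\}$, $g=x(1)$ and $C=\{0\}\times\mathbb R$. The minimizer $x\equiv0$ violates (c) for every $A$ near $1$.

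(iv): The results of [3], [5], [8] cannot simply be applied to the state equation one control at a time. Controls are chosen after $w$ is known, so they can be correlated with it. The Hamiltonian, in contrast, is a single function fixed in advance. We apply all the averaging to it, and then recover the admissible trajectories from its extremals.

(v): The theorems make no claim about a prescribed $w$, and in particular none about the unperturbed problem. A running cost absorbed into the state is perturbed along with the dynamics. Pathwise state constraints are not considered.

## 5 Averaging Along Random Paths

Let $\Lambda(r)=\operatorname{dist}(r,\mathbb Z)$, and let $\theta_{l,i}$ be independent standard Gaussian vectors in $W$. For $w_0\in C^0$ put

$$w_j(t)=w_0(t)+\sum_{l=0}^{j-1}\epsilon_l\Lambda(2^lt)\,\theta_{l,\lfloor2^lt\rfloor},\qquad w=\lim_jw_j.$$

We use two choices of coefficients:

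$$\text{(I)}\ \ \epsilon_l=\varepsilon2^{-hl}\quad(\varepsilon>0,\ 0<h<1),\qquad\qquad\text{(II)}\ \ \epsilon_l=(l+1)^{-2}.$$

In both cases $\epsilon_l\ge M^{-1}2^{-hl}$ for some $h\in(0,1)$.

The expected $C^\alpha$ norm of the $l$th summand is at most $M(l+1)\epsilon_l2^{\alpha l}$. So the series converges almost surely in $C^0$, and $\mathbb E\sup_j\|w_j\|_\infty<\infty$. In case (I) it converges in $C^\alpha$ for $\alpha<h$. Its law is tight, since it is carried by a separable closed subspace.

Call a Borel set $\mathcal G\subset C^0$ *full* if $\mathbb P(w\in\mathcal G)=1$ for every $w_0$. A set that is full for (I), with $h>\alpha$, contains almost every element of $C^\alpha$. A set that is full for (II) contains almost every element of $C^0$.

For $h=1/2$, the series (I) is Lévy's construction of $\varepsilon$ times a Brownian bridge. Brownian motion differs from the bridge by an independent linear path, which can be absorbed into $w_0$.

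Let $\mathbb E_j$ denote conditional expectation given the $\theta_{l,i}$ with $l<j$. Under this conditioning:

- the restrictions of $w$ to the $2^j$ dyadic intervals of length $2^{-j}$ are independent;
- $w(t)$ is Gaussian with mean $w_j(t)$ and covariance $\sigma_j(t)^2I$, where $\sigma_j(t)^2=\sum_{l\ge j}\epsilon_l^2\Lambda(2^lt)^2$.

**Lemma 5.1** *Let $K$ be a Borel function on $\mathbb R^{2n}$ with $|K|\le1$. Let $\theta$ be a standard Gaussian vector in $W$, let $u\in W$, and let $0<\sigma\le\bar\sigma$. Then $\phi(z)=\mathbb EK(\pi(u+\sigma\theta,z))$ is smooth on $Z$. For compact $Q\subset Z$ and $z,z'\in Q$,*

$$\|\phi\|_{C^m(Q)}\le M\Big(\frac{1+|u|}\sigma\Big)^m,\qquad|\phi(z)-\phi(z')|\le M\Big(\frac{(1+|u|)|z-z'|}\sigma\Big)^{1/2},$$

*where $M$ depends only on $m$, $Q$ and $\bar\sigma$.*

**Proof.** The vector $\pi(u+\sigma\theta,z)$ is Gaussian, with mean $\pi(u,z)$ and covariance $\sigma^2\operatorname{diag}(I,|p|^2I)$. The $z$-derivatives of its density, up to order $m$, have $L^1$ norms at most $M((1+|u|)/\sigma)^m$. This gives the first estimate.

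For the second, use the case $m=1$ on a compact neighbourhood of $Q$, together with $|\phi|\le1$. This bounds the difference by $M\min\{1,(1+|u|)|z-z'|/\sigma\}$. ∎

For a relatively open set $O\subset[0,1]\times\mathbb R^{2n}$, define

$$\Theta_R(w,O)=\sup_{z\in\mathcal Z_R}\operatorname{meas}\{t:(t,\pi(w(t),z(t)))\in O\}.$$

This is a lower semicontinuous function of $w\in C^0$.

**Lemma 5.2** *Let $O_1\supset O_2\supset\cdots$ be relatively open sets whose measures tend to zero. In cases (I) and (II), the set of $w$ such that $\Theta_R(w,O_m)\to0$ for every $R$ is full.*

**Proof.** Fix $R$, choose $\beta\in(h,1)$, and put $\tau_j=2^{-\beta j}$. The set $\mathcal Z_R$ has a $\tau_j$-net $\mathcal N_j\subset\mathcal Z_R$ with $\log\#\mathcal N_j\le M/\tau_j$. To see this, round the arcs on a space-time grid of mesh comparable to $\tau_j$. After the initial value, each step leaves a bounded number of choices.

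Let $\mathcal P_j$ consist of the pairs $(z,z')\in\mathcal N_j\times\mathcal N_{j+1}$ with $\|z-z'\|_\infty\le2\tau_j$. Take a continuous function $K$ with $0\le K\le1$, and write

$$I(z)=\int_0^1K(t,\pi(w(t),z(t)))\,dt.$$

For $(z,z')\in\mathcal P_j$, the difference $D=I(z)-I(z')$ is a sum of $2^j$ conditionally independent terms, each bounded by $2^{-j}$. Hoeffding's lemma gives

$$\mathbb E_j\exp\big(\mu(D-\mathbb E_jD)\big)\le\exp(\mu^22^{-j-1})\quad\text{for all real }\mu.$$

The usual bound for a maximum of sub-Gaussian variables then yields

$$\mathbb E\max_{\mathcal P_j}|D-\mathbb E_jD|\le\big(2^{1-j}\log(2\#\mathcal P_j)\big)^{1/2}\le M(2^{-j}/\tau_j)^{1/2}.$$

We have $\sigma_j(t)\ge\epsilon_j\Lambda(2^jt)$, and $\Lambda^{-1/2}$ is integrable over a period. So Lemma 5.1 gives

$$\max_{\mathcal P_j}|\mathbb E_jD|\le M(1+\|w_j\|_\infty)(\tau_j/\epsilon_j)^{1/2}.$$

Since $h<\beta<1$, these estimates imply $\mathbb E\max_{\mathcal P_j}|D|\le M2^{-\nu j}$. Here $\nu>0$ and $M$ do not depend on $K$.

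Approximate each $z$ by nearest points of the successive nets. As $I$ is continuous, telescoping gives, for every $l$,

$$\mathbb E\sup_{\mathcal Z_R}I\le\sum_{z\in\mathcal N_l}\mathbb EI(z)+M2^{-\nu l}.$$

Now let $K$ increase to the indicator of $O_m$. By monotone convergence,

$$\mathbb E\,\Theta_R(w,O_m)\le\sum_{z\in\mathcal N_l}\int_0^1\mathbb P\big((t,\pi(w(t),z(t)))\in O_m\big)\,dt+M2^{-\nu l}.$$

For $0<t<1$ the vector $\pi(w(t),z(t))$ has a density, and $\bigcap_m O_m$ is null. So the finite sum tends to zero as $m\to\infty$. Letting $l\to\infty$, we obtain $\mathbb E\,\Theta_R(w,O_m)\to0$. Monotonicity in $m$ gives almost sure convergence. ∎

**Lemma 5.3** *Let $K$ be an $\mathcal L\times\mathcal B$ measurable, vector valued function on $[0,1]\times\mathbb R^{2n}$ that is bounded on bounded sets. Let $\Sigma$ be a null subset of its domain. In cases (I) and (II), there is a full set of $w$ such that, for every $R$:*

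*(a): the map $z\mapsto K(\cdot,\pi(w(\cdot),z(\cdot)))$ is continuous from $\mathcal Z_R$ into $L^1$;*

*(b): for every $z\in\mathcal Z_R$, we have $(t,\pi(w(t),z(t)))\notin\Sigma$ for a.e. $t$.*

**Proof.** By Lusin's theorem there are decreasing open sets $O_m\supset\Sigma$, with measures tending to zero, such that the restriction of $K$ to the complement of each $O_m$ is continuous. Take $w$ in the full set of Lemma 5.2. Assertion (b) is immediate.

Let $z_j\to z$ in $\mathcal Z_R$. All the arguments of $K$ that occur lie in one compact set. Outside a set of times of measure at most $2\Theta_R(w,O_m)$, the arguments corresponding to $z_j$ and $z$ both avoid $O_m$, and uniform continuity applies. So the upper limit of the $L^1$ distances in (a) is at most $M\Theta_R(w,O_m)$. Let $m\to\infty$. ∎

We shall use the Landau–Kolmogorov inequality on a closed ball $Q$:

$$\|f\|_{C^m(Q)}\le M\|f\|_{C^0(Q)}^{1-m/l}\|f\|_{C^l(Q)}^{m/l},\qquad 0<m<l.\tag{4}$$

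**Lemma 5.4** *Assume (H1) and (H2). In case (II), there is a full set of $w$ such that $S_w(t,\cdot)$ is smooth on $Z$ for every $t$, and*

$$\sup_t\|S_w(t,\cdot)\|_{C^m(Q)}<\infty\quad\text{for all } m \text{ and all compact } Q\subset Z.$$

**Proof.** By Lemma 5.3, applied to $H$ and to constant arcs, $S_w$ is continuous on $[0,1]\times Z$ for $w$ in a full set. Within that set, the required property is expressed by bounds on finite differences at rational points. It therefore defines a Borel set, and we need only show that it has probability one.

It suffices to treat one closed ball $Q\subset Z$. On each event $\{\|w\|_\infty\le R\}$, only a bounded set of arguments of $H$ occurs. After truncation and scaling, we may therefore assume $|H|\le1$.

Let $T_j(t,z)=\mathbb E_jS_w(t,z)$, in the version given by Gaussian integration. For $i\ge0$, the set of $t$ with $2^{-i-2}<\Lambda(2^jt)\le2^{-i-1}$ has measure $2^{-i-1}$. On this set $\Lambda(2^{j+i}t)>1/4$, so $\sigma_j(t)\ge\epsilon_{j+i}/4$. Hence

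$$\int_0^1\sigma_j(t)^{-m}dt\le4^m\sum_{i\ge0}2^{-i-1}(j+i+1)^{2m}\le M(j+1)^{2m}.$$

By Lemma 5.1, almost surely,

$$\sup_t\|T_j(t,\cdot)\|_{C^m(Q)}=O\big((j+1)^{2m}\big)\quad\text{for every } m.\tag{5}$$

On the other hand, $S_w(t,z)$ is a sum of at most $2^j$ conditionally independent terms bounded by $2^{-j}$. So $\mathbb E|S_w(t,z)-T_j(t,z)|^2\le2^{-j}$. Multiply by $2^{j/2}$, integrate over $[0,1]\times Q$, and sum over $j$. It follows that, almost surely,

$$\|S_w-T_j\|_{L^2([0,1]\times Q)}=O(2^{-j/4}).\tag{6}$$

Put $\Delta_j=T_{j+1}-T_j$ and $a_j=\max|\Delta_j|\le2$. By (5), $\Delta_j$ has a Lipschitz constant $L_j\ge1$ on $[0,1]\times Q$ with $L_j=O((j+1)^2)$. Integrating near a maximum point of $|\Delta_j|$ gives

$$\|\Delta_j\|_{L^2}^2\ge M^{-1}a_j^2(a_j/L_j)^{2n+1}.$$

So, by (6), $a_j$ decays exponentially. Now (4), with $l=2m$, and (5) show that

$$\sum_j\sup_t\|\Delta_j(t,\cdot)\|_{C^m(Q)}<\infty\quad\text{for every } m.$$

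Thus $T_j(t,\cdot)$ converges in every $C^m(Q)$, uniformly in $t$. The limit equals $S_w$ almost everywhere by (6), and hence everywhere by continuity. ∎

## 6 Relaxation and Local Minimizers

This section is deterministic. Fix $w$, write $F,H$ for $F_w,H_w$, and put $G=\operatorname{co}F$. Enlarge $c\ge1$ so that (H2) holds for this $F$. We derive assertions (a)–(c) from three properties, (E0)–(E2), which are verified in Section 7. The first is:

**(E0):** For every $R$, the map $z\mapsto H(\cdot,z(\cdot))$ is continuous from $\mathcal Z_R$ into $L^1$.

For $i\ge2$, let $\rho_i$ be a smooth probability density on $W$ supported within distance $1/i$ of $(I,0)$. Put

$$H_i(t,z)=\int H(t,\pi(u,z))\rho_i(u)\,du.$$

For $p$ near $p_0\ne0$, we can write $p=L(p)p_0$, with $L(p)$ an invertible matrix depending smoothly on $p$. A change of variables then transfers all the dependence on $z$ to $\rho_i$ and a smooth Jacobian. So $H_i(t,\cdot)$ is smooth on $Z$, and its derivatives are bounded uniformly in $(t,x)$ when $|p|=1$.

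Also, $H_i$ is sublinear in $p$. It is therefore the Hamiltonian of a convex valued multifunction $G_i\subset2c\mathbb B$, which is measurable in $t$ and Lipschitz in $x$.

If equi-Lipschitz arcs $x_j$ converge uniformly to $x$, and $i_j\to\infty$, then

$$\int\Big[d_{\mathcal H}\big(G(r,x_j),G(r,x)\big)+d_{\mathcal H}\big(G_{i_j}(r,x_j),G(r,x)\big)\Big]dr\to0.\tag{7}$$

Indeed, the Hausdorff distance between compact convex sets is the uniform distance between their support functions on the unit sphere. Since $H$ is $c$-Lipschitz in $p$, the first term is handled by (E0) and a finite net of that sphere. The second integral is at most

$$\frac c{i_j}+\sup_{|y|\le1/i_j}\int d_{\mathcal H}\big(G(r,x_j+y),G(r,x)\big)\,dr,$$

which tends to zero for the same reason.

Suppose now that, on each interval $[s,t]\subset[0,1]$ with $s<t$, we are given a class of continuous $Z$-valued arcs, called *extremals*, with the following two properties.

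**(E1):** If $(x,p)$ is an extremal, then $x$ is absolutely continuous and, for a.e. $r$, $\dot x(r)$ is the only maximizer of $v\mapsto p(r)\cdot v$ on $G(r,x(r))$.

**(E2):** Let $i_j\to\infty$, and let $s_j\in[s,t)$ tend to $s$. Let $z_j=(x_j,p_j)$ be absolutely continuous on $[s_j,t]$, with the $x_j$ uniformly bounded and $\max|p_j|=1$. Suppose that

$$\dot z_j=J\nabla H_{i_j}(r,z_j)+f_j(r)\quad\text{a.e. on }\{r:p_j(r)\ne0\},\tag{8}$$

where the $f_j$ are uniformly bounded and $\|f_j\|_{L^1}\to0$. Then, along a subsequence, $\max_{[s_j,t]}|z_j-z|\to0$ for some extremal $z$ on $[s,t]$.

The state component of an extremal will be called an *extremal arc*. A linear function attains its maximum over $G(r,x)$ at a point of $F(r,x)$. So, by (E1), every extremal arc is an $F$-trajectory.

An extremal arc on $[s,t]$ issues from every initial state. To obtain one, solve $\dot z=J\nabla H_i(r,z)$ with that initial state and a non-zero costate. The solution exists throughout $[s,t]$, because $|\dot p|\le M|p|$ with $M$ depending on $i$. Rescale the costate and apply (E2).

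We shall use the following approximation twice. Given a relaxed trajectory $\bar x$, let $e_i(r)$ be $\dot{\bar x}(r)$ minus its projection on $G_i(r,\bar x(r))$. Put

$$\Gamma_i(r,x)=G_i(r,x)+e_i(r).$$

Then $\bar x$ is a $\Gamma_i$-trajectory, $|e_i|\le3c$, and $\|e_i\|_{L^1}\to0$ by (7).

Let $x$ be a uniform limit of relaxed trajectories, or of $\Gamma_{i_j}$-trajectories with $i_j\to\infty$. Then $x$ is a relaxed trajectory. Indeed, the velocities converge weakly, and their distances to the convex sets $G(r,x(r))$ tend to zero in $L^1$ by (7). In particular, closed bounded sets of relaxed trajectories are compact in the uniform norm.

Finally, suppose that $x$ is an $L^\infty$ local minimizer, among $\Gamma_i$-trajectories with endpoints in a closed set, of an endpoint cost plus $\int|x-\bar x|^2dr$. Absorb the integral into the state and apply the convex case of Theorem 1.1. We obtain $(\lambda,p)\ne0$ satisfying the transversality condition and

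$$(\dot x,\dot p)=J\nabla H_i(r,x,p)+\big(e_i,\,2\lambda(x-\bar x)\big)\quad\text{a.e. on }\{p\ne0\}.\tag{9}$$

These relations are preserved when $(\lambda,p)$ is multiplied by a positive number.

**Proposition 6.1** *Let $\bar x$ be an $L^\infty$ local minimizer for the relaxed problem, posed on any interval $[s,t]$. There exist $\lambda\ge0$ and $p$, not both zero, satisfying (2) at the endpoints $s,t$, such that either $p\equiv0$ or $(\bar x,p)$ is an extremal.*

**Proof.** Let $\bar x$ be minimizing in the tube $\|x-\bar x\|_\infty\le\delta$. Minimize

$$g(x(s),x(t))+\int_s^t|x-\bar x|^2dr$$

over the $\Gamma_i$-trajectories in this tube with endpoints in $C$. A minimizer $x_i$ exists, because $\Gamma_i$ is convex valued and $\bar x$ is admissible.

Any uniform cluster point $x$ of $(x_i)$ is a feasible relaxed trajectory in the tube, and

$$g(x(s),x(t))+\int_s^t|x-\bar x|^2dr\le g(\bar x(s),\bar x(t)).$$

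So $x=\bar x$. Hence $x_i\to\bar x$, and the tube constraint is inactive for large $i$.

Take multipliers as in (9), with $\lambda_i+\max|p_i|=1$. Along a subsequence, $\lambda_i\to\lambda_*$. If $\lambda_*=1$, then $(\lambda_i,p_i)\to(1,0)$. Otherwise divide the multipliers by $\max|p_i|$. By (E2), a further subsequence converges to a pair $(\lambda,p)$ for which $(\bar x,p)$ is an extremal.

In both cases the transversality condition passes to the limit, since $\partial g$ is locally bounded and the graphs of $\partial g$ and $N_C$ are closed. ∎

**Proposition 6.2** *Let $\bar x$ be a relaxed trajectory on $[s,t]$ that is not an extremal arc, and let $\delta>0$. Suppose that $(s',\zeta)\in[s,t)\times\mathbb R^{2n}$ is sufficiently close to $(s,\bar x(s),\bar x(t))$. Then some relaxed trajectory $x$ on $[s',t]$ satisfies*

$$(x(s'),x(t))=\zeta,\qquad\max_{[s',t]}|x-\bar x|\le\delta.$$

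**Proof.** Suppose that the conclusion fails along a sequence $(s_j,\zeta_j)\to(s,\bar x(s),\bar x(t))$. For each $j$ there is $i_j\ge j$ such that no $\Gamma_{i_j}$-trajectory on $[s_j,t]$ in the closed $\delta$-tube has endpoints $\zeta_j$. Otherwise a limit of such trajectories would satisfy the conclusion.

Let $x_j$ minimize

$$|(x(s_j),x(t))-\zeta_j|+\int_{s_j}^t|x-\bar x|^2dr$$

over the $\Gamma_{i_j}$-trajectories in the tube. Comparison with $\bar x$ shows that the minimum tends to zero. The arcs are equi-Lipschitz, so $\max|x_j-\bar x|\to0$, and the tube constraint is eventually inactive.

The endpoints of $x_j$ differ from $\zeta_j$. So the multipliers in (9) satisfy $|(p_j(s_j),p_j(t))|=\lambda_j$, and in particular $p_j\not\equiv0$. Normalize so that $\max|p_j|=1$. Then $\lambda_j\le\sqrt2$, and (E2) applies. It shows that $\bar x$ is an extremal arc, a contradiction. ∎

**Proposition 6.3** *Every relaxed trajectory $y$ on $[s,t]$ is a uniform limit of $F$-trajectories with the same endpoints.*

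**Proof.** Let $x^0$ be an extremal arc on $[s,t]$ with $x^0(s)=y(s)$. Consider the times $r\in[s,t]$ for which some relaxed trajectory on $[s,t]$ agrees with $x^0$ on $[s,r]$ and ends at $y(t)$. This set contains $s$, and it is closed by compactness. Let $\tau$ be its largest element, and let $x$ be a corresponding trajectory.

Suppose that $\tau<t$ and that $x|_{[\tau,t]}$ is not an extremal arc. By Proposition 6.2, for some $r>\tau$ a relaxed trajectory on $[r,t]$ joins $x^0(r)$ to $y(t)$. This contradicts the choice of $\tau$.

So $x$ follows one extremal arc up to time $\tau$, and another afterwards if $\tau<t$. It is thus an $F$-trajectory with the endpoints of $y$.

Apply this construction on each interval of a partition of mesh at most $\epsilon/(2c)$. The resulting $F$-trajectory lies within $\epsilon$ of $y$. ∎

**Proposition 6.4** *Let $\bar x$ be an $F$-trajectory on $[0,1]$, and let relaxed trajectories $y_j$ converge uniformly to $\bar x$. For every $\delta>0$ and all large $j$, there is an $F$-trajectory $x_j$ with the endpoints of $y_j$ such that $\|x_j-\bar x\|_{W^{1,1}}<\delta$.*

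**Proof.** We begin with an instance of the principle that weak convergence to extreme points is strong (cf. [16]).

*If $(\bar x,p)$ is an extremal on $[s,t]$, and relaxed trajectories $x_j$ converge uniformly to $\bar x$ there, then $\dot x_j\to\dot{\bar x}$ in $L^1[s,t]$.*

To prove this, let $v_j(r)$ be the projection of $\dot x_j(r)$ on $G(r,\bar x(r))$. By (7), $\|v_j-\dot x_j\|_{L^1}\to0$. Weak convergence of the velocities then gives

$$\int_s^tp\cdot(\dot{\bar x}-v_j)\,dr\to0.$$

The integrand is non-negative. So every subsequence has a further subsequence along which it tends to zero a.e. By (E1) and the compactness of $G(r,\bar x(r))$, we have $v_j\to\dot{\bar x}$ a.e. along that subsequence. Dominated convergence proves the assertion.

Now define

$$t_1=\sup\{t:\bar x|_{[0,t]}\text{ is an extremal arc}\},\qquad t_2=\inf\{t:\bar x|_{[t,1]}\text{ is an extremal arc}\}.$$

Take $t_1=0$, or $t_2=1$, if the corresponding set is empty. Velocities are bounded. So the assertion above shows that uniform convergence of relaxed trajectories to $\bar x$ implies $L^1$ convergence of their velocities on $[0,t_1]\cup[t_2,1]$.

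If $t_1\ge t_2$, use Proposition 6.3 to choose $F$-trajectories $x_j$ with the endpoints of $y_j$ and $\|x_j-y_j\|_\infty\to0$. Then $x_j\to\bar x$ in $W^{1,1}$.

If $t_1<t_2$, choose $t_1<a_1<a_2<t_2$ with

$$2c(a_1-t_1+t_2-a_2)<\delta.$$

The restrictions of $\bar x$ to $[0,a_1]$ and $[a_2,1]$ are not extremal arcs. By Propositions 6.2 and 6.3, for large $j$ there are $F$-trajectories from $y_j(0)$ to $\bar x(a_1)$ on the first interval, and from $\bar x(a_2)$ to $y_j(1)$ on the second. They can be chosen to converge uniformly to $\bar x$. Join them by $\bar x|_{[a_1,a_2]}$ to obtain $x_j$.

The velocities converge in $L^1$ outside $[t_1,a_1]\cup[a_2,t_2]$. Therefore

$$\limsup_j\|x_j-\bar x\|_{W^{1,1}}\le2c(a_1-t_1+t_2-a_2)<\delta.\qquad∎$$

**Corollary 6.5** *Under (E0)–(E2), assertions (a)–(c) of Theorem 2.1 hold for all $g$ and $C$, with the given class of extremals.*

**Proof.** Proposition 6.3 gives the first part of (a). Under the boundedness condition on $C$, the feasible relaxed trajectories form a compact set. So a relaxed minimizer exists, and Proposition 6.3 supplies an $F$-trajectory with the same endpoints.

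For (b), suppose that a feasible $F$-trajectory $\bar x$ is not an $L^\infty$ local minimizer for the relaxed problem. Then there are feasible relaxed trajectories of lower cost converging uniformly to it. By Proposition 6.4, $\bar x$ is not a $W^{1,1}$ local minimizer. The other implications are immediate.

Assertion (c) follows from (b) and Proposition 6.1. ∎

## 7 Proofs of the Main Theorems

The functions $H_i$ below are the mollifications of $H_w$ constructed in Section 6.

**Proof of Theorem 2.1.** Let $\Sigma$ be the set of $(t,z)$ at which the unperturbed Hamiltonian $H(t,\cdot)$ is not differentiable. It is $\mathcal L\times\mathcal B$ measurable, and it is null by the theorems of Rademacher and Fubini. Put $K=\nabla H$ off $\Sigma$, and $K=0$ on $\Sigma$.

Take $w$ in the full set given by Lemma 5.3. We use case (I), with $h>\alpha$ for the prevalence statement and $h=1/2$ for the Brownian statement. By the chain rule, for every $R$:

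$$\begin{gathered}H_w(t,\cdot)\text{ is differentiable at } z(t)\text{ for a.e. } t,\text{ for every } z\in\mathcal Z_R;\\ z\mapsto\nabla H_w(\cdot,z(\cdot))\text{ is continuous from }\mathcal Z_R\text{ into } L^1.\end{gathered}\tag{10}$$

We verify (E0)–(E2) for the classical extremals. Property (E0) follows from (H2) and (H3). Property (E1) holds because the subdifferential of a support function is the set of maximizers.

Let $z_j$ be as in (E2). By (H3), $|\nabla_xH_i|\le M|p|$ with $M$ independent of $i$. Also $\dot p_j=0$ a.e. on $\{p_j=0\}$. So $|\dot p_j|\le M|p_j|+|f_j|$ a.e., and Gronwall's inequality gives

$$1=\max|p_j|\le e^M\big(\min|p_j|+\|f_j\|_{L^1}\big).$$

For large $j$, therefore, $p_j$ is bounded away from zero, (8) holds a.e., and $z_j$ belongs to a fixed $\mathcal Z_R$. A subsequence converges uniformly to some $z\in\mathcal Z_R$.

Write $u=(U,y)$. The function $H_w(t,\cdot)$ is locally Lipschitz, and for $\zeta\in Z$ it is differentiable at $\pi(u,\zeta)$ for a.e. $u$. So we may differentiate under the integral:

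$$\nabla H_{i_j}(t,z_j(t))=\int\operatorname{diag}(I,U)\,\nabla H_w\big(t,\pi(u,z_j(t))\big)\rho_{i_j}(u)\,du.$$

For $u$ in the support of $\rho_{i_j}$, the arcs $\pi(u,z_j(\cdot))$ lie in $\mathcal Z_{2R}$. They converge to $z$, uniformly in $u$. By (10) and Fubini's theorem,

$$\nabla H_{i_j}(\cdot,z_j(\cdot))\to\nabla H_w(\cdot,z(\cdot))\quad\text{in } L^1.$$

Passing to the limit in (8) shows that $z$ is a classical extremal on $[s,t]$. This proves (E2), and Corollary 6.5 completes the proof. ∎

For Theorem 2.2 we need three standard facts about nonlinear Young equations; see [7, Theorem 2.7 and Sections 3–4] and [8, Section 4]. For $Y:[0,1]\times\mathbb R^d\to\mathbb R^{d'}$, put

$$\|Y\|_m=\sup_{s<t}\,(t-s)^{-3/4}\|Y(t,\cdot)-Y(s,\cdot)\|_{C^m(\mathbb R^d)}.$$

In these statements, the fields are compactly supported and all their norms $\|\cdot\|_m$ are finite. We write $[z]$ for the $3/4$-Hölder seminorm.

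**(Y1):** If $[z]<\infty$, the Young integral exists, is linear in $Y$, and satisfies
$$\Big|\int_s^tY(dr,z(r))\Big|\le M\|Y\|_1(1+[z]).$$

**(Y2):** Let $d'=d$. The equation $dz=Y(dt,z)$, with $z(s)$ prescribed, has a unique $3/4$-Hölder solution on each subinterval of $[0,1]$ containing $s$. Solutions $z,z'$ for the fields $Y,Y'$ satisfy
$$[z]\le M,\qquad\|z-z'\|_\infty\le M\big(|z(s)-z'(s)|+\|Y-Y'\|_2\big).$$
Here $M$ depends only on bounds for $\|Y\|_2$, $\|Y'\|_2$ and the initial values.

**(Y3):** The solution maps $z(s)\mapsto z(t)$ are $C^\infty$ diffeomorphisms. Their first derivatives differ from the identity by at most $M|t-s|^{3/4}$, where $M$ depends on $Y$.

We also note that, if $Y(t,z)=\int_0^tX(r,z)\,dr$ with $X$ bounded, measurable in $r$ and continuous in $z$, then the Young integral equals $\int X(r,z(r))\,dr$. This follows from dominated convergence.

**Proof of Theorem 2.2.** Use case (II). Take $w$ in the intersection of the full sets given by Lemma 5.3, with $K=H$, and by Lemma 5.4. Then (E0) holds. Write $S=S_w$, and let $c$ be a bound for $F_w$.

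*Step 1: the flow.* On a compact subset of $Z$ we have $|S(t,z)-S(s,z)|\le M|t-s|$. Lemma 5.4 and (4), with $l=4m$, therefore give $\|\chi S\|_m<\infty$ for every $m$ and every $\chi\in C_c^\infty(Z)$. So (Y1)–(Y3) apply to $\chi J\nabla S$. They give local existence and uniqueness for (3), and smooth dependence on initial values.

Since $|\nabla_pS(t,z)-\nabla_pS(s,z)|\le c|t-s|$, the state component of a solution is $c$-Lipschitz. By homogeneity, $(x,\mu p)$ is a solution whenever $(x,p)$ is a solution and $\mu>0$.

By (Y2), solutions starting from $|x|\le R$, $|p|=1$ exist in $Z$, in both time directions, for a time bounded below in terms of $R$. Homogeneity gives the same bound for every $p\ne0$. Hence all solutions extend to $[0,1]$, and the maps $\Psi_{s,t}$ are $C^\infty$ diffeomorphisms of $Z$.

For later use, put

$$S_i(t,z)=\int_0^tH_i(r,z)\,dr=\int S(t,\pi(u,z))\rho_i(u)\,du.$$

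The mean value theorem and the bounds on derivatives of order $m+1$ give

$$\|\chi(S_i-S)\|_m\to0\quad\text{for all } m\text{ and }\chi.\tag{11}$$

*Step 2: property (E1).* Let $z=(x,p)$ be any $3/4$-Hölder arc in $Z$ with $x$ Lipschitz. Then

$$\int_s^tH_w(r,z(r))\,dr=\int_s^tS(dr,z(r)).\tag{12}$$

Indeed, this identity holds for $H_i$ and $S_i$. The left sides converge by (7), and the right sides converge by (11) and (Y1).

Now let $z$ be a Young extremal, and fix $e\in\mathbb R^n$. Apply (12) to $z+(0,\epsilon e)$ and to $z$, subtract, and divide by $\epsilon>0$. After a cut-off, the difference quotients of $S$ converge to $e\cdot\nabla_pS$ in $\|\cdot\|_1$ as $\epsilon\downarrow0$. The difference quotients of $H_w$ are bounded. By convexity they converge to the directional derivative $H_w'(r,z(r);e)$ in the variable $p$. Using (3), we obtain

$$\int_s^tH_w'(r,z(r);e)\,dr=e\cdot\int_s^t\nabla_pS(dr,z(r))=e\cdot(x(t)-x(s)).$$

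This holds for all $s<t$. So, for a.e. $r$, we have $H_w'(r,z(r);e)=e\cdot\dot x(r)$ for all rational $e$, and hence for all $e$.

Thus $H_w(r,x(r),\cdot)$ is differentiable at $p(r)$, with gradient $\dot x(r)$. This proves (E1) and completes the proof of (i).

*Step 3: property (E2).* Let $z_j$ be as in (E2), and choose $r_j$ with $|p_j(r_j)|=1$. Along a subsequence, $(r_j,z_j(r_j))$ converges to a point of $[s,t]\times Z$. Let $z$ be the Young extremal through that point, and choose $\chi$ equal to $1$ near its range. Extend $f_j$ by zero, and put

$$Y_j(r,\zeta)=\chi(\zeta)\Big(J\nabla S_{i_j}(r,\zeta)+\int_0^rf_j\Big).$$

We have

$$\Big|\int_r^{r'}f_j\Big|\le\big(\|f_j\|_\infty|r'-r|\big)^{3/4}\|f_j\|_{L^1}^{1/4}.$$

Together with (11), this gives $\|Y_j-\chi J\nabla S\|_2\to0$.

Let $\tilde z_j$ solve the equation driven by $Y_j$, with $\tilde z_j(r_j)=z_j(r_j)$. By (Y2), $\tilde z_j\to z$ uniformly. For large $j$, the arc $\tilde z_j$ stays where $\chi=1$, and so it solves the ordinary differential equation (8). The right side of that equation is locally Lipschitz on $Z$. Hence $z_j=\tilde z_j$ on $[s_j,t]$.

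This proves (E2). Assertion (ii) now follows from Corollary 6.5.

*Step 4: short extremals.* Let $(x,p)$ be as in (iii), scaled so that $|p(t)|=1$. By compactness, some relaxed trajectory $y$ from $x(s)$ maximizes $p(t)\cdot y(t)$.

Proposition 6.1 gives multipliers $(\lambda,q)$ for $y$, with $q(t)=\lambda p(t)$. If $\lambda=0$, then $q(t)=0$ and so $q\equiv0$, which is excluded. After scaling, $(y,q)$ is therefore a Young extremal with $q(t)=p(t)$.

Consider the map sending $\eta$ to the state component of $\Psi_{t,s}(\eta,p(t))$. By (Y2) and (Y3), its derivative is within $1/2$ of the identity on $(R+c)\mathbb B$, provided that $t-s\le\delta$ for a suitable $\delta$ depending only on $R$ and $F_w$. The map is then injective on that ball. It sends both $x(t)$ and $y(t)$ to $x(s)$. So $x(t)=y(t)$, and uniqueness in (i) gives $x=y$.

*Step 5: the minimum cost.* In the setting of (iv), put

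$$(X(\eta),P(\eta))=\Psi_{1,0}(\eta,-\nabla\varphi(\eta)).$$

Minimizers exist by (ii). As in Step 4, each is the state component of the extremal ending at $(\eta,-\nabla\varphi(\eta))$, for some $\eta$ with $X(\eta)=x_0$. All these extremal arcs are admissible. So the minimum cost is

$$V(x_0)=\min\{\varphi(\eta):X(\eta)=x_0\}.$$

We claim that

$$DX(\eta)^TP(\eta)=-\nabla\varphi(\eta).\tag{13}$$

Let $X_i,P_i$ be the corresponding maps for $H_i$. Along a variation of solutions of Hamilton's equations for $H_i$, Euler's identities for a function homogeneous of degree one in $p$ give

$$\frac d{dt}(p\cdot\delta x)=-\nabla_xH_i\cdot\delta x+p\cdot\big(D_x\nabla_pH_i\,\delta x+D_p\nabla_pH_i\,\delta p\big)=0.$$

So (13) holds for $X_i,P_i$. By (11) and (Y2), these maps converge locally uniformly to $X,P$, and they are locally equi-Lipschitz for large $i$. Hence $DX_i\to DX$ weak* locally, and (13) follows.

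The map $X$ is smooth. It is proper, because $|X(\eta)-\eta|\le c$. By Sard's theorem, its regular values form an open set of full measure. Near a regular value, $X^{-1}$ consists of finitely many distinct smooth branches $\eta_1,\dots,\eta_l$, and $V=\min_a\varphi\circ\eta_a$.

By (13), $\nabla(\varphi\circ\eta_a)=-P\circ\eta_a$. These gradients are pairwise distinct at every point, since $\Psi_{1,0}$ is injective. So any two of the functions $\varphi\circ\eta_a$ agree only on a relatively closed hypersurface. Off these hypersurfaces, the minimizer is unique and $V$ is $C^\infty$. Covering the regular values by countably many such neighbourhoods proves (iv). ∎
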